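# Matching bounds for block Cimmino iterations on strips of a fine Poisson grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how many Conjugate Gradient steps the block Cimmino method needs for the five-point Laplacian on an $l\times l$ grid cut into $p$ equal strips. This is the inner solver of the inexact Newton and quasi-Newton methods of Bergamaschi, Moret and Zilli. We assume exact arithmetic, large $l$, and $2\le p\le l^{1/3}/\log l$. The solver terminates within $4(p-1)l+1$ steps. We prove that $m\le c_0pl$ steps, with $c_0>0$ absolute, remove in the worst case only a fraction of order $m^2/(pl^3)$ of the error in the energy norm. Guaranteeing any fixed tolerance therefore costs as much as an exact solve, up to a constant factor. If $p\le l^{1/6}$, stagnation also occurs for the constant right-hand side: no polynomial acceleration of degree at most $c_0pl$, started from zero, brings the relative Euclidean error below $4/5$. The proofs use a sampling inequality for polynomials on exponentially tight clusters of eigenvalues.

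*Key words:* block Cimmino method, inexact quasi-Newton method, Conjugate Gradient, lower bounds, eigenvalue clusters.

## 1 Introduction

Consider a large sparse system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J(x)$. Bergamaschi, Moret and Zilli [3] solve it by a Newton or Broyden iteration whose corrections come from a truncated block Cimmino method. We ask how much the truncation, and the use of more blocks, can save.

We first recall the inner solver. Split the rows of a nonsingular system $As=b$ into blocks $A_1,\dots,A_p$, and put $A_i^+=A_i^T(A_iA_i^T)^{-1}$ and $H=[A_1^+,\dots,A_p^+]$. The Conjugate Gradient (CG) method is applied, from the zero vector, to

$$Ks=Hb,\qquad K=HA=\sum_{i=1}^pA_i^+A_i. \tag{1}$$

The matrix $K$ is a positive definite sum of orthogonal projections. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_K^2=x^TKx$.

Let $\mathcal P_m$ be the set of real polynomials $q$ of degree at most $m$ with $q(0)=1$. The error after $m$ steps is $q(K)s$, where $q\in\mathcal P_m$ minimizes $\|q(K)s\|_K$. By a theorem of Greenbaum [10], the maximum over $s\ne0$ of the relative error in this norm is

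$$E_m=\min_{q\in\mathcal P_m}\ \max_{\lambda\in\sigma(K)}|q(\lambda)|. \tag{2}$$

The convergence theorem of [3] assumes that every inner solve has relative error at most some $\varepsilon_0<1$ in this norm. It does not estimate the cost of meeting that assumption. In the Poisson and Bratu experiments of [3], the blocks are strips of an $l\times l$ grid and the CG count grows with $p$. We show that on fine grids the worst-case count for the underlying model matrix has order exactly $pl$, for every fixed $\varepsilon_0<1$.

The upper bound is of a known kind. Elfving [8] related block Cimmino to block Jacobi for $AA^T$, and Arioli, Duff, Noailles and Ruiz [1] used small interfaces to obtain finite termination. Later work developed partitioning strategies [6,14].

Our contribution is the lower bound. We know of no earlier one of this order for block Cimmino, and the usual tools do not supply it.

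- The condition number of $K$ has order $pl^3$. The resulting estimate $p^{1/2}l^{3/2}$ has the wrong exponent in both variables.
- Arguments based on the propagation of information, as in [13], give only order $p$, because one step crosses a whole strip.
- The potential theory of Beckermann and Kuijlaars [2] describes errors on an exponential scale, where stagnation cannot be distinguished from reduction by a fixed factor.

Moreover, most eigenvalues of $K$ lie in $O(l)$ exponentially tight clusters, and the factor $p$ comes from their internal structure. That tight clusters can delay exact CG is known from computed examples [4,11]. Musco, Musco and Sidford [12] proved degree lower bounds for polynomials required to be small on whole intervals around specially designed eigenvalues. Here the spectrum is dictated by the model problem, and the polynomial is constrained only at the eigenvalues themselves.

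## 2 The model problem and the outer iterations

Let $T=\operatorname{tridiag}(-1,2,-1)$ have order $l$. Put $h=1/(l+1)$, $n=l^2$, and

$$A=T\otimes I+I\otimes T-\gamma h^2I,\qquad 0\le\gamma\le7. \tag{3}$$

The first tensor factor indexes the grid lines $t=1,\dots,l$. Let $l=pw$ with $w$ an integer. As in [3, Table 1], block $A_i$ consists of the equations on the lines $(i-1)w<t\le iw$. We set

$$\bar s=A^{-1}\mathbf 1,$$

where $\mathbf 1$ is the vector of ones.

Both algorithms of [3] set $x_{k+1}=x_k+s_k$. In the Newton version, $s_k$ is a Cimmino approximation to the solution of $J(x_k)s=-F(x_k)$. In the quasi-Newton version, $H$ and $K$ are formed once, from $C_0=J(x_0)$. The step $s_k$ is obtained by CG applied to the system with matrix $K$ and solution $-C_k^{-1}F(x_k)$, and

$$C_{k+1}=C_k+\frac{(F(x_{k+1})-F(x_k)-C_ks_k)(Ks_k)^T}{\|s_k\|_K^2}. \tag{4}$$

The matrices called $B_k$ in [3] are $HC_k$.

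The shift in (3) covers the Bratu problem $-\Delta u=\gamma e^u$ with zero boundary values. If the iteration starts at $x_0=0$, then $J(x_0)=A$ and the exact first correction is $\gamma h^2\bar s$. Every inner system of the quasi-Newton run then has the matrix $K$ studied here.

## 3 Stagnation results

All results use the following hypotheses.

**Assumptions 3.1.** *The matrix $A$ and its blocks are as in Section 2. The arithmetic and the projections are exact. Moreover $l\ge l_0$, where $l_0$ is a sufficiently large absolute constant, and $2\le p\le l^{1/3}/\log l$.*

**Theorem 3.1.** *There are absolute constants $c_0,c,C>0$ such that, under Assumptions 3.1,*

$$c\,\frac{m^2}{pl^3}\le 1-E_m\le C\,\frac{m^2}{pl^3}\qquad\text{for }1\le m\le c_0pl, \tag{5}$$

*while $E_m=0$ for $m\ge4(p-1)l+1$.*

Thus the worst-case relative error is still $1-O(p/l)$ after a fixed fraction of the steps that suffice for an exact solve. The next theorem shows that stagnation does not require a specially chosen right-hand side.

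**Theorem 3.2.** *Let Assumptions 3.1 hold and let $p\le l^{1/6}$. Then every $q\in\mathcal P_m$ with $m\le c_0pl$ satisfies*

$$\|q(K)\bar s\|\ge\tfrac45\|\bar s\|.$$

This covers CG, restarted CG, Chebyshev acceleration and any sequence of relaxation parameters. It applies to $-\Delta u=1$ and to the first Bratu correction.

The factor $p$ in these bounds depends on exponentially small features of the spectrum.

**Proposition 3.3.** *Under Assumptions 3.1 there is a symmetric positive definite $\widetilde K$ with $\|\widetilde K-K\|\le\exp(-cl/p^2)$, $c>0$ absolute, on which CG terminates within $8l+1$ steps for every right-hand side.*

The proofs are given in Appendix A. For each sufficiently high sine frequency $j$ along the strips, the $p-1$ interfaces produce $p-1$ eigenvalues of order $(j/l)^3$. Interaction between neighbouring interfaces separates them by amounts exponentially small in $j/p$. We show that this separation suffices to control a polynomial of degree $c_0pl$ near the origin.

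## 4 Computational aspects

### 4.1 The choice of inner tolerances

No rule for truncating the inner solves avoids the lower bound, even arbitrarily near the solution.

**Corollary 4.1.** *Assume the hypotheses of Theorem 3.2. Let $F$ be $C^1$ near $x^*$, with $F(x^*)=0$ and $J(x^*)=A$. Start either algorithm at $x_0=x^*+t\bar s$, where $t\ne0$ is sufficiently small in terms of $F$. Use any positive number of CG steps in each inner solve. Then every iterate reached with at most $c_0pl$ CG steps in total satisfies*

$$\|x_k-x^*\|\ge\tfrac34\|x_0-x^*\|.$$

**Proof.** If $F$ is affine, the updates (4) vanish and both algorithms are restarted CG. Hence $x_k-x^*=t\,q(K)\bar s$, where $q(0)=1$ and $\deg q\le c_0pl$. Theorem 3.2 gives the bound with $4/5$.

For general $F$, fix one of the finitely many admissible lists of inner step counts. The result of a given number of CG steps depends continuously on the matrix and the right-hand side. This is clear when the Krylov vectors are independent. Otherwise the limiting error is zero, and the polynomial that annihilates it bounds the nearby errors.

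Induction on $k$ now shows that, as $t\to0$, the vector $(x_k-x^*)/t$ tends to its value in the affine run, and $J(x_k)$ and $C_k$ tend to $A$. Indeed, the limiting steps are nonzero, and the correction in (4) is $O(\|C_k-A\|)+o(1)$. The bound with $3/4$ follows. □

An example is the nonlinear Poisson equation of [3], taken with zero boundary values.

A fixed cap on the inner steps can be much more expensive than no truncation.

**Corollary 4.2.** *Let Assumptions 3.1 hold, let $F(x)=A(x-x^*)$, and let every inner solve take $m$ steps, where $1\le m\le c_0pl$. There are starting points arbitrarily near $x^*$ from which halving $\|x_k-x^*\|_K$ takes at least $c\,pl^3/m\ge c'n$ CG steps in total, with $c,c'>0$ absolute.*

**Proof.** Put $d_k=x_k-x^*$, and choose $d_0$ to attain (2). We use the monotonicity argument of Forsythe [9]. Optimality gives $\|d_{k+1}\|_K^2=\langle d_{k+1},q(K)d_k\rangle_K$ for every $q\in\mathcal P_m$. Taking the polynomial of the next solve yields

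$$\|d_{k+1}\|_K^2\le\|d_{k+2}\|_K\|d_k\|_K.$$

The reduction factors are therefore nondecreasing, so all equal $E_m$. Now apply (5) and $E_m^k\ge1-k(1-E_m)$. □

### 4.2 The number and shape of the blocks

With one processor per strip, a CG step takes at least $n/p$ operations on each processor. In the setting of Theorem 3.2, halving the error therefore takes parallel time at least $c_0n^{3/2}$, independently of $p$. This holds even with free communication and local solvers of linear complexity. Chebyshev iteration applied directly to $A$ halves the error in $O(n^{3/2})$ operations on a single processor.

Changing the shape of the blocks does help. If $p$ is a perfect square and the blocks are square subgrids, the rank argument in Lemma A.1 gives termination within $8(\sqrt p-1)l+1$ steps. Under Assumptions 3.1, strips thus need more steps in the worst case by a factor of order at least $\sqrt p$.

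## 5 Conclusions and future topics

For the strip-partitioned model problem under Assumptions 3.1, the finite termination bound is optimal up to a constant factor. Relaxing the inner tolerance to any fixed value below one does not change the order of the worst-case count.

The results are asymptotic. Our $c_0$ is small and our $l_0$ is very large, so the experiments of [3], with $l=64$, lie outside the proved range. We have not determined the best constant, the count for $p$ comparable to $l$, or a matching lower bound for square blocks. Rounding errors and approximate projections are not analysed.

## A Proofs of the results of Section 3

Assumptions 3.1 hold throughout. The letters $c,C$ denote positive absolute constants that may change, and $\asymp$ means comparability up to such constants. Terms $o(1)$ tend to zero as $l\to\infty$, uniformly in $p$ and $\gamma$.

Put $\theta_j=j\pi h$ and $\phi_j=\sqrt{2h}\,(\sin t\theta_j)_{t=1}^l$. Define $\mu_j$ and $\tau_j>0$ by

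$$\mu_j=4\sin^2(\theta_j/2)-\gamma h^2=2\cosh\tau_j-2 .$$

Since $\gamma\le7<\pi^2$, we have

$$\tau_j\asymp j/l,\qquad \tau_j<2,\qquad 0<\tau_{j+1}-\tau_j\le C/l,\qquad \mu_{j+1}/\mu_j\le1+C/j.$$

Also $\tau_j>1$ for $j\ge l/2-2$. The eigenvalue of $A$ on $\phi_k\otimes\phi_j$ is $\alpha_{kj}=4\sin^2(\theta_k/2)+\mu_j\asymp(k^2+j^2)/l^2$.

With $D=\operatorname{diag}(A_iA_i^T)$ we have $K=AD^{-1}A$, so

$$K^{-1}-I=A^{-1}(D-A^2)A^{-1}. \tag{A.1}$$

On $\mathbb R^l\otimes\phi_j$, the matrix $A$ acts as $T_j=T+\mu_jI$. The matrix $K$ acts there as the Cimmino matrix $K_j$ of $T_j$, with $p$ blocks of $w$ rows. Identity (A.1) holds for these matrices too.

**Lemma A.1.**

(a) *We have $\operatorname{rank}(K-I)\le4(p-1)l$, $\lambda_{\max}(K)\le2$ and $\lambda_{\min}(K)\asymp1/(pl^3)$.*

(b) *There is a unit vector $\psi$ with $\|\psi\|_K^2\le C/(pl^3)$ and $\langle\psi,\bar s\rangle\ge0.85\|\bar s\|$.*

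(c) *The numbers $\beta_j=\lambda_{\min}(K_j)^{1/2}$ satisfy $\beta_j\le C(j/l)^{3/2}$ and $|\beta_{j+1}-\beta_j|\le C\beta_j/j$.*

**Proof of Lemma A.1.** (a) The matrix $D-A^2$ has bounded norm and is supported on the lines $iw-1,\dots,iw+2$, for $1\le i<p$. This gives the rank bound. Blocks of equal parity have disjoint column supports, so $K$ is a sum of two orthogonal projections and $\lambda_{\max}(K)\le2$.

If $y=A^{-1}x$, the restriction of $y$ to any line has squared norm at most

$$l\,y^T(T\otimes I)y\le l\,y^TAy\le Cl^3\|x\|^2.$$

Hence (A.1) gives $\|K^{-1}\|\le Cpl^3$. The upper bound for $\lambda_{\min}(K)$ follows from (b).

(b) If $g$ is supported on the lines $w,2w,\dots,(p-1)w$, with blocks $g_i$, then

$$\|A^{-1}g\|_K^2=\sum_i\|A_i^+g_i\|^2\le\|g\|^2. \tag{A.2}$$

Indeed, placing the values of $-g$ from line $iw$ on line $iw+1$ gives a solution of $A_ix=g_i$, and $A_i^+g_i$ is the solution of least norm.

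Take $g=\sum_{i=1}^{p-1}\sin(i\pi/p)\,e_{iw}\otimes\phi_1$ and $\psi=A^{-1}g/\|A^{-1}g\|$. The coefficient of $g$ on $\phi_k\otimes\phi_1$ is

$$\hat g_k=\sqrt{2h}\sum_i\sin(i\pi/p)\sin\big((1-h)ik\pi/p\big).$$

Therefore

$$\hat g_1=\sqrt{2h}\,p\,(\tfrac12+O(h)),\qquad \hat g_2=O(h)\hat g_1,\qquad |\hat g_k|\le\sqrt{2h}\cot\frac{\pi}{2p}\le\Big(\frac4\pi+O(h)\Big)\hat g_1.$$

In particular $\|A^{-1}g\|\ge\hat g_1/\alpha_{11}\ge cpl^{3/2}$. Since $\|g\|^2=p/2$, inequality (A.2) gives the bound on $\|\psi\|_K$.

For fixed $k,j$ we have $\alpha_{11}/\alpha_{kj}\le2/(k^2+j^2)+o(1)$, and this ratio is always at most $C/(k^2+j^2)$. By dominated convergence,

$$\tan^2\angle(\psi,\phi_1\otimes\phi_1)\le\frac{64}{\pi^2}\sum_{k\ge3}k^{-4}+o(1)<0.13 .$$

In $\mathbb R^l$, the product $\langle\mathbf 1,\phi_j\rangle$ vanishes for even $j$ and equals $\sqrt{2h}\cot(\theta_j/2)\le\langle\mathbf 1,\phi_1\rangle/j$ for odd $j$. Using $2/(k^2+j^2)\le1/(kj)$, we similarly get

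$$\tan^2\angle(\bar s,\phi_1\otimes\phi_1)\le\Big(\sum_{k\text{ odd}}k^{-4}\Big)^2-1+o(1)<0.03 .$$

Both angles are acute and their sum is below $0.54$. Since $\cos0.54>0.85$, part (b) follows.

(c) Apply (A.2) to $e_t\otimes\phi_j$ with $t=\lfloor p/2\rfloor w$. Since $t\theta_1\in[\pi/4,\pi/2]$,

$$\|T_j^{-1}e_t\|^2\ge\sum_{k\le j}\frac{2h\sin^2(kt\theta_1)}{\alpha_{kj}^2}\ge c(l/j)^3 .$$

This bounds $\beta_j$. Next,

$$\beta_j^2=\min_{y\ne0}\frac{\|T_jy\|^2}{\sum_i\|T_jy^{(i)}\|^2},$$

where $y^{(i)}$ equals $y$ on block $i$ and is zero elsewhere. For every $y\neq0$ we have $1\le\|T_{j+1}y\|/\|T_jy\|\le1+C/j$, which gives the last claim. □

We next treat a single interface. For $0<\tau\le2$, put $\rho=e^{-\tau}$ and let $T_\infty=\operatorname{tridiag}(-1,2\cosh\tau,-1)$ act on $\ell^2(\mathbb Z)$. Let $K_\infty$ be its Cimmino operator for the two row blocks $t\le0$ and $t\ge1$.

**Lemma A.2.** *The operator $K_\infty-I$ has rank four, and every unit vector in its range has entries $O(\rho^{|t|})$. The least eigenvalue of $K_\infty$ is $f(\tau)=\tau^3f_0(\tau)\le1-c$, where $f_0$ is smooth and positive on $[0,2]$. It is simple and lies at distance at least $c\tau$ from the other eigenvalues. It has a unit eigenvector $z$ with $z_t\asymp\tau^{1/2}\rho^{|t|}$.*

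**Proof of Lemma A.2.** Put $u_t=\sqrt{1-\rho^2}\,\rho^t$ for $t\ge0$, $u_t=0$ for $t<0$, and $v_t=u_{1-t}$. The rows $t\ge1$ span the orthogonal complement of $u$ in $\ell^2(\{t\ge0\})$. The other block is symmetric to this one. Hence

$$K_\infty-I=e_0e_0^T+e_1e_1^T-uu^T-vv^T=\sum_\pm\big(e_\pm e_\pm^T-u_\pm u_\pm^T\big),$$

where $e_\pm=(e_0\pm e_1)/\sqrt2$ and $u_\pm=(u\pm v)/\sqrt2$. Vectors in the range are geometric on $t\ge2$ and on $t\le-1$, which gives their decay.

The two summands act on orthogonal planes, and

$$\|u_\pm\|^2=1\pm2\rho(1-\rho^2),\qquad \langle e_\pm,u_\pm\rangle=\sqrt{1-\rho^2}\,(1\pm\rho).$$

On these planes they have trace $\mp2\rho(1-\rho^2)$ and determinant $-\rho^4$. Their eigenvalues are therefore $-\sigma_1,\sigma_2$ and $\sigma_1,-\sigma_2$, where

$$\sigma_{1,2}=\rho\sqrt{1-\rho^2+\rho^4}\pm\rho(1-\rho^2).$$

We have $\sigma_1\ge c$ and $\sigma_1-\sigma_2\ge c\tau$. Evaluating the first characteristic polynomial at $-1$ gives

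$$f(\tau)=1-\sigma_1=\frac{(1-\rho)^3(1+\rho)}{1+\sigma_2}.$$

Finally, the eigenvector equation gives, up to normalization,

$$z_{1-t}=z_t,\qquad z_1=\frac{\sigma_1(1+\rho)}{1+\sigma_1},\qquad z_t=\rho^t\quad(t\ge2).\qquad\square$$

Let $j_0$ be the least odd integer at least $C_0p\log l$, where $C_0$ is a large absolute constant. Put $\eta_j=e^{-\tau_jw}$. For $j\ge j_0$ we have $\eta_j\le l^{-cC_0}$, and we take $C_0$ large enough that $\eta_j\le l^{-20}$.

**Lemma A.3.** *If $C_0$ is large enough, the following hold for $j\ge j_0$ and $\tau=\tau_j$.*

(a) *Every eigenvalue of $K_j$ is within $\eta_j^{1/2}$ of an eigenvalue of $K_\infty$.*

(b) *The $p-1$ least eigenvalues $\lambda_{j1}<\dots<\lambda_{j,p-1}$ of $K_j$ are within $\eta_j^{1/2}$ of $f(\tau_j)$. Their mutual distances are at least $\eta_j^{3/2}$.*

(c) *If $j\le l/2$ and $k\le p/2$ are odd, the corresponding unit eigenvector $v_{jk}$ of $K$ satisfies*

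$$|\langle\bar s,v_{jk}\rangle|\ge c\,p^{-1/2}j^{-7/2}\|\bar s\|.$$

**Proof of Lemma A.3.** Write $\eta=\eta_j$. The symbol $O^*(a)$ denotes a quantity of norm at most $l^Ca$, with $C$ independent of $C_0$.

By Lemma A.2,

$$K_\infty^{-1}-I=\sum_{a=1}^4\nu_az^a(z^a)^T,$$

where the $z^a$ are orthonormal, $z^1=z$, and $\nu_a=O^*(1)$. The number $\nu=\nu_1=1/f(\tau)-1$ is at least $c$ and exceeds the other $\nu_a$ by at least $c/l$.

By the analogue of (A.1) on $\mathbb Z$, each $T_\infty z^a$ is supported on $\{-1,0,1,2\}$. The middle factor in (A.1) for $T_j$ is the sum of $p-1$ translates of the one for $T_\infty$. Thus

$$K_j^{-1}-I=V\Lambda V^T,$$

where $V$ has the columns $T_j^{-1}\big[(T_\infty z^a)(\cdot-iw)\big]$, and $\Lambda$ is diagonal with the corresponding entries $\nu_a$.

Each column differs from the restriction of $z^a(\cdot-iw)$ by a solution of the homogeneous recurrence with boundary values $O(\eta)$ at $0$ and $l+1$. By the maximum principle this difference is $O(\eta)(\rho^t+\rho^{l+1-t})$. Its inner product with any of the translates, or with another such difference, is $O^*(\eta^2)$. The tails outside $[1,l]$ also contribute $O^*(\eta^2)$ to inner products of translates.

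Consequently $V^TV$ equals the Gram matrix of the translates in $\ell^2(\mathbb Z)$, up to $O^*(\eta^2)$. So $V^TV=I+G$ with $G=O^*(\eta)$. The block of $G$ belonging to $a=1$ is

$$\omega N+O^*(\eta^2),\qquad N=\operatorname{tridiag}(1,0,1),\qquad \omega=\sum_tz_tz_{t+w}\ge c\tau\eta .$$

Here $N$ has order $p-1$, and the lower bound on $\omega$ uses the positivity of $z$.

The matrix $V(I+G)^{-1/2}$ has orthonormal columns. In that basis, $K_j^{-1}-I$ is represented by

$$M=(I+G)^{1/2}\Lambda(I+G)^{1/2}=\Lambda+\tfrac12(G\Lambda+\Lambda G)+O^*(\eta^2),$$

and it vanishes on the orthogonal complement. Weyl's inequality gives (a). It also shows that exactly $p-1$ eigenvalues of $M$ are within $O^*(\eta)$ of $\nu$, and that the others are smaller by at least $c/l$.

Partition $M$ according to $a=1$ and $a>1$. Then

$$M_{11}=\nu(I+\omega N)+O^*(\eta^2),\qquad M_{21}=O^*(\eta),\qquad M_{22}=\Lambda_{22}+O^*(\eta).$$

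The unit eigenvectors of $N$ are $y_k=\sqrt{2/p}\,(\sin(ik\pi/p))_i$. The vector

$$\big(y_k,\ (\nu I-\Lambda_{22})^{-1}M_{21}y_k\big)$$

has residual $O^*(\eta^2)$ for $M$ at the value $\nu(1+2\omega\cos(k\pi/p))$.

These $p-1$ values are separated by at least $l^{-C}\eta$. Hence they approximate the $p-1$ largest eigenvalues of $M$, one each, to within $O^*(\eta^2)$. The map $x\mapsto1/(1+x)$ changes their distances by at most a power of $l$. This proves (b) for large $C_0$.

Dividing the residual by the spectral gap, we find $v_{jk}=\hat y_k\otimes\phi_j$ with

$$\hat y_k=\sqrt{2/p}\sum_i\sin(ik\pi/p)\,z(\cdot-iw)+O^*(\eta).$$

Also $(T_j^{-1}\mathbf 1)_t=\mu_j^{-1}\big(1+O(\rho^t+\rho^{l+1-t})\big)$. For odd $j$ and $k$ it follows that

$$\langle\bar s,v_{jk}\rangle=\sqrt{2h}\cot\frac{\theta_j}2\left(\frac{\sqrt{2/p}}{\mu_j}\cot\frac{k\pi}{2p}\sum_tz_t+O^*(\eta)\right).$$

Since $\sum_tz_t\asymp\tau^{-1/2}$, this is at least $c\,l^3p^{-1/2}j^{-7/2}$ for $j\le l/2$ and $k\le p/2$. Finally $\|\bar s\|\le l/\alpha_{11}\le Cl^3$, which gives (c). □

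The next lemma is the sampling inequality. Bounding a polynomial by its values on a grid is a classical subject [5,7], as is the device of arguing at a point of maximum. Here a weight absorbs the exponential losses caused by nearly coincident nodes. The exponent $4/3$ exceeds one, which allows the logarithm of the weight to have a Lipschitz harmonic extension.

**Lemma A.4.** *Let $\delta=10^{-3}$, let $m\ge1$ be an integer, and let $X\subset\mathbb R$. Suppose that for each $x\in[0,1]$ there are $r\ge1$, $0<d\le1$ and $\xi_1,\dots,\xi_r\in X$ with*

$$|\xi_k-x|\le\min\{1,\delta r/m\},\qquad |\xi_k-\xi_{k'}|\ge d\ \ (k\ne k'),\qquad (r-1)\log\frac4d\le mx^{4/3}. \tag{A.3}$$

*Let $Q$ be a real even polynomial of degree at most $2m$ with $|Q(\xi)|\le(1+m^2\xi^2)^2$ on $X$. Then $|Q(\zeta)|\le4e^{94m|\zeta|}$ for all $\zeta\in\mathbb C$.*

**Proof of Lemma A.4.** For $\operatorname{Im}\zeta\ge0$ define

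$$U(\zeta)=30m\int_0^1t^{1/3}\log|1-\mathrm i\zeta/t|\,dt+4\log|1-\mathrm im\zeta|,$$

and set $U(\bar\zeta)=U(\zeta)$. This function vanishes at $0$ and is harmonic off the real axis. Since $|t-\mathrm i\zeta|\ge t$ in the upper half-plane, its Lipschitz constant is at most $30m\int_0^1t^{-2/3}dt+4m=94m$.

On the real axis $U$ is even and increasing in $|x|$. Restricting the integral to $t\le x$ gives

$$e^{U(x)}\ge e^{mx^{4/3}}(1+m^2x^2)^2,\qquad 0\le x\le1. \tag{A.4}$$

For $x\ge1/2$ we have

$$xU'(x)\ge30m\int_0^1\frac{t^{1/3}x^2}{t^2+x^2}\,dt\ge4m .$$

Let $\Gamma=\max_{[0,1]}|Q|e^{-U}$. For $x\ge1$, Chebyshev's growth inequality gives

$$|Q(x)|\le(4x)^{2m}\max_{[-1/2,1/2]}|Q|\le(2x)^{4m}\,\Gamma e^{U(1/2)}\le\Gamma e^{U(x)}.$$

Thus $|Q|\le\Gamma e^U$ on $\mathbb R$. Moreover $U(\zeta)\ge22m\log|\zeta|$ for $|\zeta|\ge1$, so $\log|Q|-U$ tends to $-\infty$ at infinity. The maximum principle in each half-plane gives

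$$|Q|\le\Gamma e^U\quad\text{on }\mathbb C. \tag{A.5}$$

Let $x\in[0,1]$ attain $\Gamma$, and let $P$ be the polynomial of degree less than $r$ interpolating $Q$ at the nodes in (A.3). Then

$$Q(x)-P(x)=\frac{Q^{(r)}(\xi)}{r!}\prod_k(x-\xi_k)$$

for some $\xi$ with $|\xi-x|\le\delta r/m$. Apply Cauchy's estimate on the circle of radius $r/(94m)$ about $\xi$. By (A.5) and the Lipschitz bound,

$$|Q(x)-P(x)|\le\Gamma e^{U(x)}\big(94\delta\,e^{1+94\delta}\big)^r\le\tfrac12\Gamma e^{U(x)}.$$

Lagrange's formula, (A.3) and (A.4) give

$$|P(x)|\le r\,d^{1-r}(1+\delta r)^4(1+m^2x^2)^2\le2(4/d)^{r-1}(1+m^2x^2)^2\le2e^{U(x)}.$$

Hence $\Gamma\le\Gamma/2+2$, that is, $\Gamma\le4$. The claim follows from (A.5) and $U(\zeta)\le94m|\zeta|$. □

Let $\Sigma_1$ consist of the $\lambda_{jk}$ with $j,k$ odd, $j_0\le j\le l/2$ and $k\le p/2$. Put $\Sigma=\Sigma_1$ if $p\le l^{1/6}$, and $\Sigma=\Sigma_1\cup\{\beta_j^2:j\le j_0\}$ otherwise. In both cases $\Sigma\subset\sigma(K)$.

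**Lemma A.5.** *There is an absolute $c_0\in(0,1]$ with the following property. Let $1\le m\le c_0pl$ and $Y>0$. If a real polynomial $q$ of degree at most $m$ satisfies $|q(\lambda)|\le Y(1+m^2\lambda)^2$ on $\Sigma$, then*

$$|q(\lambda)|\le CY\qquad\text{for all complex }\lambda\text{ with }|\lambda|\le2/m^2.$$

**Proof of Lemma A.5.** We apply Lemma A.4 to

$$Q(x)=q(f(1)x^2)/Y,\qquad X=\{(\lambda/f(1))^{1/2}:\lambda\in\Sigma\}.$$

As $f(1)<1$, only (A.3) needs to be checked. Put $\chi(\tau)=(f(\tau)/f(1))^{1/2}$. By Lemma A.2, $\chi(\tau)\asymp\tau^{3/2}$ and $|\chi'(\tau)|\le C\tau^{1/2}$ on $(0,2]$. Also $\chi(1)=1$.

*Case 1: $x\le\chi(\tau_{j_0})$.* We take $r=d=1$, so it suffices to find a point of $X$ within $o(1/(pl))$ of $x$.

If $p\le l^{1/6}$, both $x$ and the point belonging to $\lambda_{j_01}$ are $O((j_0/l)^{3/2})=o(1/(pl))$.

Otherwise, consider the list $0,\beta_1,\dots,\beta_{j_0},f(\tau_{j_0})^{1/2}$. By Lemmas A.1(c) and A.3(b), its successive differences are $O(j_0^{1/2}l^{-3/2})$. This is $o(1/(pl))$ because $p\le l^{1/3}/\log l$. So one of the points $\beta_j/f(1)^{1/2}$ serves.

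*Case 2: $x>\chi(\tau_{j_0})$.* Choose $\tau\in(\tau_{j_0},1]$ with $\chi(\tau)=x$. Let $j$ be the least odd index with $\tau_j\ge\tau$. Then

$$j_0<j\le l/2,\qquad \tau_j-\tau\le C/l,\qquad \tau_j\asymp x^{2/3}.$$

There are at least $\lceil p/5\rceil$ odd integers $k\le p/2$. By Lemma A.3(b), the corresponding points of $X$ have mutual distances at least $d=\eta_j^2$. They lie within $C_1x^{1/3}/l\le1$ of $x$, for an absolute $C_1$. Choose

$$r=\left\lceil\frac{C_1mx^{1/3}}{\delta l}\right\rceil$$

of them, which is possible if $c_0\le\delta/(5C_1)$. The first two conditions in (A.3) then hold. Since $r-1$ is a nonnegative integer,

$$(r-1)\log\frac4d\le3(r-1)^2\tau_jw\le C\,\frac{m^2x^{2/3}}{l^2}\,x^{2/3}\,\frac lp=C\,\frac m{pl}\,mx^{4/3}.$$

The third condition follows for small $c_0$. □

**Proof of Theorem 3.1.** By Lemma A.1(a), $K$ has at most $4(p-1)l+1$ distinct eigenvalues. This proves termination.

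Let $1\le m\le c_0pl$ and $\lambda_*=\lambda_{\min}(K)\asymp1/(pl^3)$. Then $m^2\lambda_*\le Cp/l\le1$. The Chebyshev polynomial for $[\lambda_*,2]$ gives $E_m\le1/(1+m^2\lambda_*)$, which yields the left inequality in (5).

Let $q$ attain (2), and let $Y>E_m$. Lemma A.5 and Cauchy's estimate give $|q(\lambda_*)-1|\le CYm^2\lambda_*$. Hence $1\le Y(1+Cm^2\lambda_*)$. Letting $Y\to E_m$ proves the right inequality. □

**Proof of Theorem 3.2.** We may take $m=\lfloor c_0pl\rfloor$ and assume $\|q(K)\bar s\|\le\|\bar s\|$. Lemma A.3(c) and Bessel's inequality give

$$\sum_{j,k}j^{-7}q(\lambda_{jk})^2\le Cp, \tag{A.6}$$

where the sum runs over the indices defining $\Sigma_1$.

Put $L=lm^{-2/3}\asymp(l/p^2)^{1/3}$. Since $\lambda_{jk}\asymp(j/l)^3$, we have $m^2\lambda_{jk}\asymp(j/L)^3$. Thus (A.6) implies the hypothesis of Lemma A.5 with $Y=Cp^{1/2}L^{7/2}$. By Cauchy's estimates,

$$|q(\lambda)-1-q'(0)\lambda|\le Cp^{1/2}L^{7/2}(m^2\lambda)^2,\qquad 0\le\lambda\le m^{-2}. \tag{A.7}$$

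Now restrict (A.6) to $k=1$ and odd $j$ with $j_0\le j\le L^{5/6}$. Estimate (A.7) applies to these eigenvalues, and yields

$$\frac{q'(0)^2}{l^6}\sum_j\frac1j\le Cp+C\sum_jj^{-7}+CpL^{-5}\sum_jj^5\le Cp .$$

Because $p\le l^{1/6}$, we have $L^{5/6}/j_0\ge c\,l^{1/54}/\log l$. The sum on the left is therefore at least $c\log l$, and

$$|q'(0)|\le Cp^{1/2}l^3(\log l)^{-1/2}.$$

Put $\lambda^\circ=(\log l)^{1/4}/(pl^3)$. On $[0,\lambda^\circ]$, estimate (A.7) now gives

$$|q(\lambda)-1|\le C(\log l)^{-1/4}+CL^{-5/2}(\log l)^{1/2}=o(1).$$

Let $\Pi$ be the spectral projection of $K$ for this interval. By Lemma A.1(b),

$$\|(I-\Pi)\psi\|^2\le\|\psi\|_K^2/\lambda^\circ=o(1),$$

so $\|\Pi\bar s\|\ge(0.85-o(1))\|\bar s\|$. For large $l$ we conclude that

$$\|q(K)\bar s\|\ge(1-o(1))\|\Pi\bar s\|\ge\tfrac45\|\bar s\|.\qquad\square$$

**Proof of Proposition 3.3.** We have $w\ge j_0$. For each $j>w$, keep the eigenvectors of $K_j$ and replace each eigenvalue by a nearest eigenvalue of the corresponding $K_\infty$. By Lemma A.3(a), the change has norm at most $\exp(-cw^2/l)=\exp(-cl/p^2)$.

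Apart from $1$, these frequencies now contribute at most $4l$ distinct eigenvalues. The frequencies $j\le w$ contribute at most $4(p-1)w\le4l$. Hence $\widetilde K$ has at most $8l+1$ distinct eigenvalues, all positive. □

## References

[1] Arioli, M., Duff, I., Noailles, J., and Ruiz, D., A block projection method for sparse matrices, *SIAM J. Sci. Stat. Comput.* **13**, 47–70, 1992.

[2] Beckermann, B., and Kuijlaars, A.B.J., Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* **39**, 300–329, 2001.

[3] Bergamaschi, L., Moret, I., and Zilli, G., Inexact Quasi-Newton methods for sparse systems of nonlinear equations, *Future Generation Computer Systems* **18**, 41–53, 2001.

[4] Carson, E., Liesen, J., and Strakoš, Z., Towards understanding CG and GMRES through examples, arXiv:2211.00953, 2022.

[5] Coppersmith, D., and Rivlin, T.J., The growth of polynomials bounded at equally spaced points, *SIAM J. Math. Anal.* **23**, 970–983, 1992.

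[6] Drummond, T., Duff, I.S., Guivarch, R., Ruiz, D., and Zenadi, M., Partitioning strategies for the block Cimmino algorithm, Preprint RAL-P-2014-005, 2014.

[7] Ehlich, H., and Zeller, K., Schwankung von Polynomen zwischen Gitterpunkten, *Math. Z.* **86**, 41–44, 1964.

[8] Elfving, T., Block-iterative methods for consistent and inconsistent linear equations, *Numer. Math.* **35**, 1–12, 1980.

[9] Forsythe, G.E., On the asymptotic directions of the s-dimensional optimum gradient method, *Numer. Math.* **11**, 57–76, 1968.

[10] Greenbaum, A., Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.* **33**, 181–193, 1979.

[11] Greenbaum, A., and Strakoš, Z., Predicting the behavior of finite precision Lanczos and conjugate gradient computations, *SIAM J. Matrix Anal. Appl.* **13**, 121–137, 1992.

[12] Musco, C., Musco, C., and Sidford, A., Stability of the Lanczos method for matrix function approximation, arXiv:1708.07788, 2017.

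[13] Rüde, U., Conjugate gradient methods are not efficient: experimental study of the locality limitation, arXiv:2601.10322, 2026.

[14] Torun, F.S., Manguoglu, M., and Aykanat, C., A novel partitioning method for accelerating the block Cimmino algorithm, arXiv:1710.07769, 2017.
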